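# Coupled Placement Is Strictly Harder than Generalized Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum coupled placement problem (MinCP) of Korupolu, Meyerson, Rajaraman and Tagiku, every job must be given one compute node and one storage node. Their algorithm attains the optimal cost with capacities enlarged by a factor of 3. With one kind of node, the classical factor is 2. We show that the second kind of node rules out this guarantee: for an absolute constant $\delta>0$, a blowup of $2+\delta$ is NP-hard to achieve. This holds without costs, and already for two-dimensional vector scheduling with restricted assignment. For every fixed $\beta$, it is also NP-hard to combine storage blowup $\beta$ with compute blowup $2+\delta(\beta)$, for some $\delta(\beta)>0$.

We then study the natural linear program. Its integrality gap, measured in capacity, is at least $4-\sqrt2\approx2.586$. When the compute blowup is $2+\delta$, the storage blowup needed to round it is $\Theta(1/\sqrt\delta)$ as $\delta\to0$. The upper bound comes from a polynomial-time algorithm that does not increase the cost.

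## 1 Introduction

A data center that keeps its processors apart from its disks has to make two decisions for every job. The decisions are linked, because only some processor-disk pairs can serve the job well. Korupolu, Meyerson, Rajaraman and Tagiku [11] studied this as *coupled placement*, a two-sided form of the generalized assignment problem (GAP). For GAP, Shmoys and Tardos [17] attain the optimal cost by doubling capacities. For coupled placement, the algorithm of [11] triples them.

Does the second side really cost anything? A direct reduction from three-dimensional matching excludes every factor below 2, but there are two obstacles to going further. First, if every demand is zero or a full node, factor 2 is achievable [10]. Second, if each job follows either one of two feasible placements, no load exceeds twice the capacity. So at blowup 2, a gadget with a "true" placement and a "false" placement also admits every mixture of them, and cannot copy a truth value.

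In this paper we show that factor 2 is nevertheless out of reach. We also determine, up to a constant factor, how much storage is needed to round the natural linear program with a compute blowup close to 2.

### 1.1 Problem definition

An instance of MinCP has a set $U$ of compute nodes, a set $V$ of storage nodes and a set $T$ of jobs. All capacities are scaled to 1. Each job has a set of *options*. An option $e$ specifies a pair in $U\times V$, a compute demand $p_e\in[0,1]$, a storage demand $s_e\in[0,1]$ and a cost $f_e$. In the formulation of [11], a pair is withheld from a job by giving it a prohibitively large demand.

A *placement* selects one option for each job. It is *$(\alpha,\beta)$-feasible* if all compute loads are at most $\alpha$ and all storage loads are at most $\beta$. An instance is *feasible* if it has a $(1,1)$-feasible placement. On every feasible instance, an *$(\alpha,\beta)$-approximation* returns an $(\alpha,\beta)$-feasible placement costing no more than the best $(1,1)$-feasible one. An *$\alpha$-approximation* is the case $\alpha=\beta$.

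*Two-dimensional vector scheduling* is the special case with no costs in which the nodes form disjoint pairs, called machines, and every option is a machine. It has *restricted assignment* if each job has the same demands on all its options.

### 1.2 Our Results

Our main result separates MinCP from GAP.

- There is an absolute constant $\delta>0$ such that, unless P = NP, MinCP has no polynomial-time $(2+\delta)$-approximation. The same holds for two-dimensional vector scheduling with restricted assignment and five distinct demand vectors (Theorem 1).

The constant $\delta$ is very small, and we do not compute it. The reduction combines two hard instances. The first forces load 2 on many nodes. The second supplies small jobs that cannot all avoid those nodes.

The same method shows that no constant amount of extra storage restores the factor 2.

- For every integer $\beta\ge2$ there is $\delta\ge\exp(-\beta^{O(\beta)})$ such that, unless P = NP, MinCP has no polynomial-time $(2+\delta,\beta)$-approximation (Theorem 2).

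For the linear program of [11] we obtain explicit bounds.

- For rational $0<\delta\le1$, rounding the LP gives a polynomial-time $(2+\delta,\,12+10/\sqrt\delta)$-approximation (Theorem 3).
- For $0<\delta<1$, some instance with a feasible LP has no $(2+\delta,\,\sqrt{2/\delta}-\frac12)$-feasible placement (Theorem 4).
- For every $\alpha<4-\sqrt2$, some instance with a feasible LP has no $(\alpha,\alpha)$-feasible placement (Theorem 5).

The rate $1/\sqrt\delta$ is therefore optimal relative to this LP. We do not show that it is optimal among all polynomial-time algorithms.

### 1.3 Related Work

For one side, Lenstra, Shmoys and Tardos [12] proved NP-hardness below $3/2$. A recent preprint [2] conditionally excludes every constant below 2. One-sided lower bounds cannot go further, by [17]. We know of no earlier result excluding factor 2 for two sides.

Azar and Epstein [4] give a 3-approximation for two-dimensional vector scheduling on unrelated machines. Ahmadian and Friggstad [1] extend the factor 3 of [11] to matroid bases. Pan and Goemans [13] obtain tight LP-relative bicriteria bounds for demand matching, where jobs have no choice of pair. For $k$ sides, Harris and Srinivasan [9] achieve $O(\log k/\log\log k)$, matching the order of the integrality gap in [11]. Sandeep [16] proves hardness for vector scheduling when the dimension is part of the input. These asymptotic lower bounds do not address $k=2$.

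Several of our ingredients are known.

- Lemma 1 is a bounded-degree, counting form of the hardness of hypergraph vertex cover [18, 6]. We prove it by a standard long code argument to obtain the parameters we need.
- Lemma 4 adapts the gadget of [12].
- The conflicts in Lemma 5 use the multi-prover disagreement idea of Feige [7]. See [5] for related hardness of congestion minimization.
- Theorem 3 uses the slots of [17] and iterative relaxation as in [11].
- The smallest case of the example in Theorem 4 is close to the double stars of Gao, Ramadurai, Wanless and Wormald [8].

The main new step is the product construction of Section 2.2.

## 2 Hardness beyond factor two

A *label cover* instance consists of a simple biregular bipartite graph on $X\cup Y$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge $xy$. Its *value* is the largest fraction of edges satisfying $\pi_{xy}(\ell(x))=\ell(y)$ under a labeling $\ell$. We use two published results. Each is given by a polynomial-time reduction from SAT that sends satisfiable formulas to the first case.

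**Fact 1** ([3, 15], in the regular form of [7]) *There is a constant $c\ge1$ such that for every fixed $s\in(0,\frac12]$ it is NP-hard to distinguish label cover instances of value 1 from those of value at most $s$, even when $|\Sigma|$ and all degrees are at most $Q(s)=\lceil s^{-c}\rceil$.*

**Fact 2** (Petrank [14]) *There are constants $\varepsilon_0>0$ and $b$ with the following property. Consider three-dimensional matching instances on three sets of size $n$, with every element in at least one and at most $b$ triples. It is NP-hard to distinguish those with a perfect matching from those in which every matching has at most $(1-\varepsilon_0)n$ triples.*

A *wedge* is an ordered triple $(y,x,x')$ in which $x$ and $x'$ are neighbors of $y\in Y$, possibly equal. In an instance of value at most $s$, every labeling $\ell$ of $X$ satisfies

$$\Pr_{(y,x,x')}\big[\pi_{xy}(\ell(x))=\pi_{x'y}(\ell(x'))\big]\le s \tag{1}$$

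for a uniformly random wedge. Indeed, let $q_{y,a}$ be the fraction of neighbors of $y$ whose label projects to $a$. The probability equals $\mathbb E_y\sum_a q_{y,a}^2\le\mathbb E_y\max_a q_{y,a}$. The right side is the fraction of edges satisfied when each $y$ takes its most popular projection.

### 2.1 A hard covering problem

Our hypergraphs have nonempty edges. Repeated edges are allowed and are counted with multiplicity.

**Lemma 1** *For every integer $m\ge2$ there is an integer $B\le\exp(m^{O(1)})$ such that the following cases are NP-hard to distinguish. The input is a hypergraph $H$ of maximum degree at most $B$ on a set $W$ of $N$ vertices, where $m$ divides $N$.*

- *Yes: some set of exactly $N/m$ vertices meets every edge.*
- *No: every set of at least $N/m$ vertices contains at least $N/B$ edges.*

*Proof* Apply Fact 1 with $s=1/(8m^6)$. Write $Q=Q(s)$ and $q=|\Sigma|$. Let $W=X\times[m]^\Sigma$, and call $\{x\}\times[m]^\Sigma$ the *cloud* of $x$. A vertex $(x,h)$ *catches* the pair $(x,a)$ if $h(a)=1$.

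For each wedge $(y,x,x')$, consider the nonempty sets $e$ of at most $2q$ vertices from the clouds of $x$ and $x'$. We add $e$ as an edge if, whenever $\pi_{xy}(a)=\pi_{x'y}(a')$, some vertex of $e$ catches $(x,a)$ or $(x',a')$. Each $x$ occurs in at most $2Q^2$ wedges, so all degrees are at most

$$B=2Q^2(2m^Q)^{2Q}\le\exp(m^{O(1)}).$$

If $\ell$ satisfies all constraints, then $\{(x,h):h(\ell(x))=1\}$ has size $N/m$ and meets every edge.

Now suppose that the value is at most $s$, and let $K\subseteq W$ have at least $N/m$ vertices. Call $x$ *heavy* if $K$ contains at least a $1/(2m)$ fraction of its cloud. At least a $1/(2m)$ fraction of $X$ is heavy. By biregularity and the Cauchy–Schwarz inequality, both $x$ and $x'$ are heavy in at least a $1/(4m^2)$ fraction of the wedges. Call these wedges heavy.

For heavy $x$, let $L_x$ be the set of labels $a$ for which no vertex of $K$ catches $(x,a)$. Then $(1-1/m)^{|L_x|}\ge1/(2m)$, so $|L_x|\le m\ln(2m)\le m^2$.

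Call a heavy wedge *consistent* if some $a\in L_x$ and $a'\in L_{x'}$ have equal projections to $y$. Label each heavy $x$ with $L_x\neq\emptyset$ by an independent uniform element of $L_x$, and label the other vertices arbitrarily. On a consistent wedge, the projections agree with probability at least $m^{-4}$. By (1), at most an $m^4s=1/(8m^2)$ fraction of all wedges are consistent. Hence at least a $1/(8m^2)$ fraction are heavy and not consistent.

Fix such a wedge. For each $a\notin L_x$ choose a vertex of $K$ catching $(x,a)$, and do the same for $x'$. If nothing was chosen, take any vertex of $K$ in the cloud of $x$. Since the wedge is not consistent, the chosen vertices form one of its edges. There are at least $|X|$ wedges, so the number of edges inside $K$ is at least

$$\frac{|X|}{8m^2}=\frac{N}{8m^{q+2}}\ge\frac NB. \qquad\square$$

### 2.2 A product construction

A *core* is a MinCP instance $I$ without costs, in which either the compute side alone or both sides are designated *tight*. Let $Z$ be the set of nodes on tight sides. We require the following.

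- Each job has one demand vector in $\{0,1\}^2$, used on all its options.
- Each job has demand 1 on some tight side.
- Each node of $Z$ occurs in some option.

If the storage side is not tight, we also fix a bound $\beta\ge1$ for it. A placement of a subset of the jobs is *clean* if nodes of $Z$ have load at most 1 and all other nodes have load at most $\beta$. The core is *$\varepsilon$-far* if every clean placement omits at least $\varepsilon(|T|+|Z|)$ jobs.

Given a core $I$ and a hypergraph $H$ as in Lemma 1, we build an instance $I\otimes H$ in three steps.

1. **Layers.** For every $w\in W$, take a separate copy of the nodes and jobs of $I$. We call these jobs *large*, and write $(z,w)$ for the copy of node $z$ in layer $w$.
2. **Spares.** For every job $j$ of $I$, create $N/m$ disjoint new compute-storage pairs. Every copy of $j$ may use any of these pairs, with its usual demands.
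3. **Probes.** For every $z\in Z$, fix a pair that contains $z$ and occurs in an option of $I$. For every edge $e$ of $H$, create a *probe* job $(z,e)$. It may use the copy of this pair in any layer $w\in e$. Its demand is $1/B$ on $(z,w)$ and 0 on the other node.

Picture the nodes $(z,w)$ as a matrix. The core is laid out in every column $w$, and the hypergraph is laid out in every row $z$.

**Lemma 2** *If $I$ is feasible and $H$ is a Yes instance, then $I\otimes H$ is feasible.*

*Proof* Let $F$ be a set of $N/m$ vertices meeting every edge. In each layer outside $F$, use a feasible placement of $I$. For each job $j$, send its $N/m$ copies from the layers of $F$ to distinct spare pairs. The layers of $F$ are now empty.

Put each probe $(z,e)$ in a layer $w\in e\cap F$. The node $(z,w)$ receives positive demand only from probes $(z,e)$ with $w\in e$. There are at most $B$ of these, so its load is at most 1. $\square$

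**Lemma 3** *Suppose that $I$ is $\varepsilon$-far, $m\ge2/\varepsilon$, and $H$ is a No instance. Let $\delta=1/(2B^2)$. Then $I\otimes H$ has no placement with loads at most $2+\delta$ on the tight sides and at most $\beta$ on the remaining side, if there is one.*

*Proof* Suppose that such a placement exists. Large jobs contribute an integer load, so they contribute at most 2 to any node on a tight side. For $z\in Z$, call $(z,w)$ *doubled* if they contribute exactly 2. Let $\Delta$ be the number of doubled nodes.

Each spare pair holds at most two jobs, since its jobs all have demand 1 on a common tight side. Discard the jobs on spare pairs and all probes. At every doubled node, also discard one large job that contributes to its load. What remains in each layer is a clean placement for $I$. Summing the omitted jobs over the $N$ layers gives

$$\frac{2N|T|}{m}+\Delta\ \ge\ \varepsilon N(|T|+|Z|).$$

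Since $2/m\le\varepsilon$, we get $\Delta\ge\varepsilon N|Z|$. So for some $z\in Z$, the set

$$K=\{w:(z,w)\text{ is doubled}\}$$

has at least $\varepsilon N\ge N/m$ elements.

As $H$ is a No instance, $K$ contains at least $N/B$ edges. For each such edge $e$, every option of the probe $(z,e)$ puts demand $1/B$ on a doubled node of row $z$. These probes have total demand at least $N/B^2$. But row $z$ has at most $N$ doubled nodes, and each has room for only $\delta$ more. Thus $\delta N\ge N/B^2$, a contradiction. $\square$

### 2.3 Hardness of MinCP

It remains to supply hard cores. We begin with one in which both sides are tight.

**Lemma 4** *For an absolute constant $\varepsilon>0$, it is NP-hard to distinguish feasible cores from $\varepsilon$-far cores, where both sides are tight and the core is a two-dimensional vector scheduling instance.*

*Proof* Take an instance from Fact 2 with ground sets $A_1,A_2,A_3$ and $M\le bn$ triples. Create one machine per triple, and the following jobs.

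- An element of $A_1$ lying in $d$ triples gives $d-1$ *blockers* of demand $(1,1)$.
- An element of $A_2$ gives one job of demand $(1,0)$.
- An element of $A_3$ gives one job of demand $(0,1)$.

A job may use the machines whose triples contain its element. We have $|T|+|Z|=(M+n)+2M\le4bn$.

Given a perfect matching, put the jobs of $A_2$ and $A_3$ on its triples and one blocker on each other triple. This placement is feasible.

Conversely, consider a clean placement that omits $r_i$ jobs coming from $A_i$, and let $r=r_1+r_2+r_3$. Call a machine *open* if it has no blocker. There are exactly $n+r_1$ open machines. The jobs of $A_2$ occupy $n-r_2$ of them, and the jobs of $A_3$ occupy $n-r_3$. Hence at least $n-r$ open machines hold a job of each kind. Their triples are pairwise disjoint within $A_2\cup A_3$.

Every element of $A_1$ has an open machine. So deleting $r_1$ open machines leaves exactly one per element of $A_1$, and we obtain a matching of size at least $n-2r$. In the second case of Fact 2, this forces $r\ge\varepsilon_0n/2$. Take $\varepsilon=\varepsilon_0/(8b)$. $\square$

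**Theorem 1** *There is an absolute constant $\delta>0$ such that it is NP-hard to distinguish feasible MinCP instances from instances with no $(2+\delta,2+\delta)$-feasible placement. This holds for two-dimensional vector scheduling with restricted assignment and demand vectors*

$$(1,1),\quad(1,0),\quad(0,1),\quad(1/B,0),\quad(0,1/B),$$

*where $B$ is an absolute constant.*

*Proof* From the same SAT formula, construct $I$ by Lemma 4 and $H$ by Lemma 1 with $m=\lceil2/\varepsilon\rceil$. The instance $I\otimes H$ has polynomial size and the stated form. If the formula is satisfiable, Lemma 2 applies. Otherwise Lemma 3 applies, with $\delta=1/(2B^2)$. $\square$

### 2.4 Hardness with any constant storage blowup

For this extension we need a core in which only the compute side is tight.

**Lemma 5** *For every integer $\beta\ge2$ there is $\varepsilon\ge\beta^{-O(\beta)}$ such that it is NP-hard to distinguish feasible cores from $\varepsilon$-far cores, where only the compute side is tight, the storage bound is $\beta$, and all demands are $(1,1)$.*

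*Proof* Let $t=\beta+1$. Apply Fact 1 with $s=1/(2t^2)$, and write $Q=Q(s)=t^{O(1)}$.

A *conflict* consists of a vertex $y\in Y$ and a set of $t$ pairs $(x_i,a_i)$, where the $x_i$ are distinct neighbors of $y$ and the projections $\pi_{x_iy}(a_i)$ are pairwise distinct. Create one storage node for each conflict.

For each $(x,a)\in X\times\Sigma$, list the conflicts containing it as $c_1,\dots,c_r$. Here $r\le Q^{2t-1}$. Create compute nodes $u_0,\dots,u_r$ and $r$ *relay* jobs belonging to $(x,a)$. Relay $i$ has two options. At *home* it uses $u_{i-1}$ and a private storage node. When *away* it uses $(u_i,c_i)$.

Finally, each $x$ has a *selector* job. It may use the node $u_0$ of any pair $(x,a)$, together with a private storage node. In total, $|T|+|Z|\le4Q^{2t}|X|$.

Suppose that $\ell$ satisfies all constraints. Let the selector of $x$ choose $(x,\ell(x))$, send the relays of that pair away, and leave all other relays at home. Every compute node has load at most 1. A conflict contains at most one pair of the form $(x,\ell(x))$, because all such pairs project to $\ell(y)$. So the placement is feasible.

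Now suppose that the value is at most $s$, and consider a clean placement omitting fewer than $|X|/(2t)$ jobs. Call $x$ *intact* if its selector and the relays of all pairs $(x,a)$ are placed. For intact $x$, let $\ell(x)$ be the selector's choice. Label the other vertices arbitrarily. Compute loads are at most 1, so by induction on $i$, every relay of $(x,\ell(x))$ is away when $x$ is intact.

Choose $y$ uniformly, and choose $t$ independent uniform neighbors of $y$. The probability that one of them is not intact is less than $1/2$. By (1), the probability that two of their labels have the same projection is at most $\binom t2s<1/4$. So some choice gives $t$ intact, necessarily distinct, neighbors with pairwise distinct projections. Their conflict has load $t>\beta$, a contradiction.

The core is therefore $\varepsilon$-far for $\varepsilon=1/(8tQ^{2t})$. $\square$

**Theorem 2** *For every integer $\beta\ge2$ there is $\delta\ge\exp(-\beta^{O(\beta)})$ such that it is NP-hard to distinguish feasible MinCP instances from instances with no $(2+\delta,\beta)$-feasible placement.*

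*Proof* Repeat the proof of Theorem 1 with Lemma 5 in place of Lemma 4. Now $m=\lceil2/\varepsilon\rceil\le\beta^{O(\beta)}$, so $1/\delta=2B^2\le\exp(\beta^{O(\beta)})$. $\square$

Equivalently, unless P = NP, a polynomial-time algorithm with compute blowup $2+\delta$ needs storage blowup $\Omega\big(\log\log(1/\delta)/\log\log\log(1/\delta)\big)$ for small fixed $\delta$.

## 3 The linear program

The relaxation used in [11] has a variable $x_e\ge0$ for every option.

$$\begin{aligned}
\text{Minimize:}\quad&\sum_e f_ex_e\\
\text{Subject to:}\quad&\sum_{e\text{ of }j}x_e=1&&\forall j\in T,\\
&\sum_{e\text{ at }u}p_ex_e\le1&&\forall u\in U,\\
&\sum_{e\text{ at }v}s_ex_e\le1&&\forall v\in V.
\end{aligned}$$

### 3.1 A $(2+\delta,\,O(1/\sqrt\delta))$-approximation algorithm

Fix a rational $\delta\in(0,1]$, and set

$$\eta=\frac{\delta}{1+\delta},\qquad\rho=6+\sqrt{12/\eta}.$$

Start from an optimal LP solution. At each compute node, sort the options by nonincreasing compute demand and cut the list into consecutive *compute slots* of total value $1-\eta$. The last slot may be lighter. An option that straddles a cut is split into parallel options. In the same way, sort the options at each storage node by storage demand and cut them into *storage slots* of total value 1.

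**Lemma 6** *A placement that uses at most one option from each compute slot and at most $\rho$ from each storage slot is $(2+\delta,2\rho)$-feasible.*

*Proof* A demand in the first slot of a node is at most 1. A demand in a later slot is at most the $x$-weighted average demand of the preceding slot. So compute loads are at most $1+1/(1-\eta)=2+\delta$, and storage loads are at most $\rho(1+1)$. $\square$

Replace the capacity constraints by slot constraints: the variables in a compute slot sum to at most $1-\eta$, and those in a storage slot sum to at most 1. The split solution remains feasible and has the same cost. A slot is *active* while its constraint is present. We repeat the following round until neither step 2a nor step 2b applies.

1. **Solve:** Find an optimal extreme point $x$ of the current program.
2. **Simplify:** Perform one of these steps.
   - (a) Delete an option with $x_e=0$.
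   - (b) Deactivate a compute slot with at most one remaining option, or a storage slot with at most $\rho$ remaining options.

The analysis rests on the slack $\eta$. It forces values to drift along any path in the support, so a path cannot carry many small values.

**Lemma 7** *If neither step applies, then no slot is active.*

*Proof* All variables are positive, and every active slot has at least two options. So an option of value 1 lies in no active slot. Ignore such options and their jobs.

Let $n$ be the number of remaining jobs and $E$ their set of options. Each of these jobs has at least two options. Let $n_c$ and $n_s$ be the numbers of active compute and storage slots. Since $x$ is an extreme point, $|E|\le n+n_c+n_s$.

Form a bipartite multigraph with edge set $E$. Each option joins its job to its compute slot if that slot is active, and to a new leaf otherwise. Let $\lambda$ be the number of leaves. All other vertices have degree at least 2, and

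$$\lambda+\sum_{z\text{ not a leaf}}(\deg z-2)=2(|E|-n-n_c)\le2n_s.$$

Since $d\le3(d-2)$ for $d\ge3$, the vertices of degree other than 2 have total degree at most $6n_s$.

No component is a cycle. Such a component would have equally many jobs and slots, while each job has total value 1 and each slot has at most $1-\eta$. Hence $E$ splits into at most $3n_s$ paths, possibly closed, whose inner vertices have degree 2 and whose ends do not. If $n_s=0$, then $E$ is empty and $n_c=0$, as required. Assume from now on that $n_s\ge1$.

Let $e_1,e_2,\dots$ be the edges of one path. Its inner vertices alternate between jobs and slots. If $e_i$ and $e_{i+1}$ meet at a job, then

$$x_{e_{i+2}}\le1-\eta-x_{e_{i+1}}=x_{e_i}-\eta.$$

If they meet at a slot, the same reasoning gives $x_{e_{i+2}}\ge x_{e_i}+\eta$. Which case occurs depends only on the parity of $i$. Splitting each path by parity therefore partitions $E$ into $6n_s$ classes, some possibly empty, in each of which any two values differ by at least $\eta$.

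Let class $i$ have $g_i$ options in active storage slots. These options have total value at least $\eta g_i(g_i-1)/2$. The active storage slots have total value at most $n_s$, so

$$\sum_i g_i(g_i-1)\le2n_s/\eta.$$

By convexity, the mean $\bar g$ of the $g_i$ satisfies $\bar g(\bar g-1)\le1/(3\eta)$. Thus $\bar g\le1+1/\sqrt{3\eta}$, and the active storage slots contain $6n_s\bar g\le\rho n_s$ options in all. One of them has at most $\rho$ options, so step 2b applies, a contradiction. $\square$

**Theorem 3** *Let $\delta\in(0,1]$ be rational. If the LP is feasible, one can find in polynomial time a $(2+\delta,\,12+10/\sqrt\delta)$-feasible placement whose cost is at most the LP optimum.*

*Proof* Every round removes a variable or a constraint and does not increase the optimum. By Lemma 7, only the job constraints remain at the end, so the final extreme point is integral. Step 2b ensures the hypothesis of Lemma 6. Finally, $\eta\ge\delta/2$ gives $2\rho\le12+10/\sqrt\delta$. $\square$

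### 3.2 Integrality gaps

Our first example turns the drift in Lemma 7 into a lower bound.

**Theorem 4** *For every $\delta\in(0,1)$ there is an instance whose LP is feasible and which has no $(2+\delta,\,\sqrt{2/\delta}-\frac12)$-feasible placement.*

*Proof* Let $d\ge1$ be the largest integer with $\delta d(d+1)<2$. Then $(d+1)(d+2)\ge2/\delta$, so $d+1>\sqrt{2/\delta}-\frac12$. Choose a rational $\gamma$ slightly above $\delta$ and a large integer $R$, so that the numbers $\xi_i=1/R+i\gamma$ satisfy $\sum_{i=0}^d\xi_i\le1$.

The instance has a *root* job and $R$ disjoint branches. A branch has compute nodes $u_0,\dots,u_d$ and one storage node $v$. It contains the following.

- An option $(u_0,v)$ for the root, with demands $(1,1)$.
- Jobs $1,\dots,d$. Job $i$ has a home option $(u_{i-1},v)$ with demands $(1,0)$, and an away option $(u_i,v)$ with demands $(1,1)$.
- For each $0\le i<d$, a job whose only option is $(u_i,v)$, with demands $(\gamma,0)$.

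Give each root option the value $\xi_0=1/R$. Give job $i$ the value $\xi_i$ away and $1-\xi_i$ at home. For $i<d$, the load of $u_i$ is $\xi_i+(1-\xi_{i+1})+\gamma=1$. The loads of $u_d$ and $v$ are at most $\sum_i\xi_i\le1$. So the LP is feasible.

In a placement with compute blowup $2+\delta<2+\gamma$, no node $u_i$ with $i<d$ holds two jobs of demand 1. So in the branch chosen by the root, jobs $1,\dots,d$ are forced away in turn. The storage node of that branch has load $d+1$. $\square$

In the second example, each displaced job puts load on both sides and helps to displace the next two.

**Theorem 5** *For every $\alpha<4-\sqrt2$ there is an instance whose LP is feasible and which has no $(\alpha,\alpha)$-feasible placement.*

*Proof* Let $p^*=2-\sqrt2$, and choose a rational $p\in(0,p^*)$ with $2+p>\alpha$. For a large integer $R$, define $\xi_{-1}=1/R$, $\xi_0=1/2$, and the later terms by

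$$\xi_{i-1}+\xi_i+p(1-\xi_{i+1})=1\qquad(i\ge0). \tag{2}$$

We first show that this sequence stays at most $1/2$ and eventually becomes nonpositive. With $\theta=1/\sqrt2$, put

$$\xi_i^*=(1-\theta)\big(1-(-\theta)^{i+1}\big)\in[0,\tfrac12]\qquad(i\ge-1).$$

Then $\xi^*_{-1}=0$ and $\xi^*_0=1/2$. Substitution shows that $\xi^*$ satisfies (2) with $p^*=2(1-\theta)$ in place of $p$.

Let $D_i=\xi_i^*-\xi_i$. We have $D_0=0$, and for large $R$,

$$D_1=\frac{1/2-1/R}{p}-\frac{1/2}{p^*}>0.$$

Since $p<p^*$ and $1-\xi^*_{i-1}-\xi^*_i\ge0$, induction gives $D_{i+1}\ge(D_i+D_{i-1})/p^*\ge0$ for all $i\ge1$. Hence $\xi_i\le1/2$ throughout and $D_i\to\infty$. Let $n\ge1$ be the first index with $\xi_n\le0$.

We now build the instance. A root job has $R$ options on disjoint pairs $(u_r,v_r)$, each with demands $(1,1)$ and value $1/R$. For each $r$ we attach two *ladders*. A ladder is a sequence of nodes $z_0,\dots,z_n$ that alternates between the two sides. One ladder starts at $z_0=u_r$ and the other at $z_0=v_r$. All their other nodes are new. We add the following jobs.

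- For each $r$, a *switch* job has two options, namely the pairs $\{z_0,z_1\}$ of the two ladders. Each has demands $(1,1)$ and value $1/2$.
- Each ladder has jobs $1,\dots,n$. The home option of job $i$ puts demand $p$ on $z_{i-1}$ and demand 0 on a dummy node of the other side.
- For $i<n$, job $i$ also has an away option $\{z_i,z_{i+1}\}$ with demands $(1,1)$. It has value $\xi_i$ away and $1-\xi_i$ at home. Job $n$ has only its home option.

For $i<n-1$, the fractional load of $z_i$ is the left side of (2), which is 1. The load of $z_{n-1}$ is $\xi_{n-2}+\xi_{n-1}+p$, which is at most 1 because $\xi_n\le0$. The load of $z_n$ is $\xi_{n-1}\le1/2$. So the LP is feasible.

Suppose that a placement has all loads below $2+p$. The root chooses some $r$, and the switch of $r$ chooses a ladder. Node $z_0$ of this ladder now holds two unit demands, so job 1 must be away. Then $z_1$ holds two unit demands, so job 2 must be away, and so on. Eventually $z_{n-1}$ holds two unit demands as well as job $n$. Its load is $2+p$, a contradiction. $\square$

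## 4 Concluding remarks

Unless P = NP, the best polynomial-time blowup for coupled placement is bounded away from 2, the factor achievable for GAP. Any improvement on the factor 3 of [11] that works for every instance with a feasible LP must stop at $4-\sqrt2$ or above.

The exact approximation threshold and the exact integrality gap are not determined here. For compute blowup $2+\delta$, the best polynomial-time storage blowup lies between $\Omega\big(\log\log(1/\delta)/\log\log\log(1/\delta)\big)$, assuming P ≠ NP, and $O(1/\sqrt\delta)$. By Theorem 4, improving the order of the upper bound requires more than the natural LP.
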